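# The Cost of Separating Storage and Barrier Functions in Small-Signal $\mathcal L_2$ Analysis of Additively Disturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-signal $\mathcal L_2$-gain is commonly certified in two independent steps: a barrier function confines the state to a set, and a storage function satisfies a Hamilton–Jacobi inequality there. This paper determines what the separation can cost for $\dot x=f(x)+u$, $y=x$, where $f$ is 1-Lipschitz on $\mathbb R^n$ and $f(0)=0$. Suppose the gain is at most $\kappa\ge1$ for inputs of amplitude one, and a certificate is sought for amplitude $\theta\le1/2$. For $n\ge3$, the best bound over all invariant sets and all locally Lipschitz storage functions has worst-case order $\kappa(1+\theta\kappa)^{n/2}$, with constants depending only on $n$. For $n=2$, this order is correct for each fixed $\theta$, but not uniformly as $\theta\to0$. For $n=1$, nothing is lost.

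**Highlights** (for the class of systems above)

- Theorem 1 turns a small-signal gain bound into one function that serves as both storage and barrier, for at most half the amplitude.
- Theorem 2 constructs smooth systems, for $n\ge2$, on which every separated certificate of a fixed amplitude overestimates the gain by a factor of order at least $\kappa^{n/2}$.
- Theorem 3 gives the worst-case trade-off between certified gain and amplitude, up to constants, for $n\ge3$ and $\theta\le1/2$.

## 1. Introduction

A solution of the Hamilton–Jacobi (HJ) inequality bounds the $\mathcal L_2$-gain of a nonlinear system [1]. If the inequality holds only on a set, the bound applies to inputs too small to drive the state out of that set [2, Sec. 5.3]. Lavaei and Bridgeman [3] made this argument computational. They search for a continuous piecewise affine (CPA) storage function and, independently, for a robust barrier function. Strong, Lavaei and Bridgeman [4] made the storage search convex and admitted input matrices that are nonzero at the origin. Strong and Bridgeman [5] treated general quadratic supply rates and showed that their search succeeds for sufficiently strictly dissipative systems.

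These works improve the search, but one loss would survive even a perfect search. The HJ inequality accounts for every input value, including those that the amplitude bound excludes. A large input may therefore spoil the certificate while keeping the state inside the invariant set. Shrinking the set can help, but the set must contain everything that small inputs can reach. We know of no earlier quantitative bound on the loss that remains once the set and the storage function are both chosen optimally.

Several of our tools are classical. The upper bound starts from Willems' available storage [6], regularizes it by inf-convolution as in [7], and counts nearly critical values in the spirit of Yomdin [8]. The lower bound borrows the scaling in Whitney's function that is nonconstant on an arc of critical points [9]. Fathi, Figalli and Rifford [10] studied a related qualitative question, comparing chain recurrence with recurrence at small energy. They also use Whitney's example, and their positive result on surfaces rests on a Sard-type lemma. Our planar estimate is a quantitative argument of the same kind.

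For Lipschitz systems with additive inputs and full-state output, the contributions are:

- A converse to the storage-and-barrier test, with locally Lipschitz functions and an explicit bound on the loss, when the amplitude is at least halved.
- Examples that match this bound up to constants in every dimension $n\ge3$, uniformly in the gain and the amplitude.
- A proof that the planar trade-off is strictly better as the certified amplitude tends to zero.
- A version of the lower bound under the hypothesis $G(0)=0$ of [3], for certificates that cover a prescribed neighborhood of the origin.

## 2. Preliminaries

**Notation.** The Euclidean norm and its induced matrix norm are written $|\cdot|$. The truncation of a signal to $[0,\tau]$ is $u_\tau$, and $\|\cdot\|$ is the $\mathcal L_2$ norm. Inputs are measurable, and $u$ has *amplitude* $r$ if $|u(t)|\le r$ for all $t$. We split vectors as $x=(x_1,x')=(x_1,x_2,x'')$, and $e_i$ is the $i$th unit vector. The upper right Dini derivative along the dynamics is $D^+$. Smooth means $\mathcal C^\infty$. The positive constants $c,C$ may change from line to line. They depend only on $n$ and on the exponent $\epsilon$ of Section 4.2.

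Consider a system with locally Lipschitz data,
$$\dot x=f(x)+G(x)u,\qquad y=h(x).\tag{1}$$

**Definition 1 (Small-signal gain).** The gain $\gamma(r)$ is the infimum of all $g\ge0$ such that $\|y_\tau\|\le g\|u_\tau\|$ for every $\tau$ whenever $x(0)=0$ and $u$ has amplitude $r$. □

**Definition 2 (Separated certificate).** A separated certificate with amplitude $r$ and bound $g>0$ consists of:

- a bounded open set $\mathcal A\ni0$ that is positively invariant for inputs of amplitude $r$;
- a locally Lipschitz $V:\mathcal A\to[0,\infty)$ satisfying, almost everywhere,
$$\nabla V^\top f+\frac1{2g^2}|G^\top\nabla V|^2+\frac12|h|^2\le0.\tag{2}$$

The infimum of the bounds of all such certificates is $\Gamma(r)$. □

The hypotheses of [3, Thm. 3] provide a separated certificate, with amplitude $\hat u$ and bound $\sqrt\gamma$ in the notation of that paper. The following standard fact will be used to bound $\Gamma$ from below.

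**Lemma 1.** Let $(\mathcal A,V)$ be a separated certificate with bound $g$. Any trajectory that stays in $\mathcal A$ on $[0,\tau]$, under a bounded input of any amplitude, satisfies
$$\|y_\tau\|^2\le g^2\|u_\tau\|^2+2V(x(0))-2V(x(\tau)).\qquad\square$$

*Proof.* By (2), $2\nabla V^\top(f+Gu)\le g^2|u|^2-|h|^2$ for almost every $x$ and all $u$. Mollifications of $V$ satisfy this up to an error that tends to zero uniformly for $x$ on the trajectory and bounded $u$. Integrate and pass to the limit. ∎

We also need the disc theorem from differential topology.

**Lemma 2 ([11], [12, Ch. 8, Sec. 3]).** Let $O\subset\mathbb R^n$, $n\ge2$, be open and connected, and let $Q$ be a closed $n$-ball. Let $\iota_1,\dots,\iota_N$ and $\iota_1',\dots,\iota_N'$ be two families of smooth orientation-preserving embeddings $Q\to O$, each with pairwise disjoint images. Then some diffeomorphism $\Psi$, equal to the identity outside a compact subset of $O$, satisfies $\Psi\circ\iota_i=\iota_i'$ for all $i$. □

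## 3. Problem Statement

Consider
$$\dot x=f(x)+u,\qquad y=x,\qquad x,u\in\mathbb R^n,\tag{3}$$
where $f$ is globally $L$-Lipschitz and $f(0)=0$. This is a natural test class for [3], whose conditions see $G$ only through norms and so treat the input as acting in every direction.

For an amplitude $\hat u$, the substitution
$$(x,t,u)\mapsto(Lx/\hat u,\;Lt,\;u/\hat u)\tag{4}$$
makes both $L$ and $\hat u$ equal to one and multiplies gains by $L$. After this normalization $\gamma(1)\ge1$, because a small state $x$ can be reached and then held with $|u|\le|x|$.

For $\kappa\ge1$, let $\mathcal F_n(\kappa)$ be the set of 1-Lipschitz fields with $f(0)=0$ and $\gamma(1)\le\kappa$. The problem is to determine
$$\Phi_n(\kappa,\theta)=\sup_{f\in\mathcal F_n(\kappa)}\frac{\Gamma(\theta)}{\kappa}.$$
This is the worst-case loss of an ideal separated method that only has to certify the fraction $\theta$ of the admissible amplitude.

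## 4. Main Results

### 4.1. From a gain bound to a certificate

The first theorem limits the loss. Its storage function also meets the decrease condition on a shell that [3] requires of a robust barrier function.

**Theorem 1.** Let $f\in\mathcal F_n(\kappa)$ and $0<\theta\le1/2$.

(a) $\Gamma(\theta)\le7\kappa(1+480\theta\kappa)^{n/2}$.

(b) If $\theta\kappa\le1/24$, then $\Gamma(\theta)\le\kappa/(1-6\theta\kappa)$.

(c) If $n=2$, then $\Gamma(\theta)\le C\kappa\big(1+\theta\kappa\,(\log\frac1\theta)^{-1/6}\big)$.

In each case the certificate can be chosen with $V$ defined on $\mathbb R^n$, $V(0)=0$ and $\mathcal A=\{V<a_2\}$. Moreover, there are $a_1\in(0,a_2)$ and $b>0$ such that $D^+V\le-b$ on $\{a_1\le V\le a_2\}$ for $|u|\le\theta$. □

*Proof.* Define the available storage
$$S(z)=\sup\Big\{\int_0^\tau\big(\kappa^{-2}|x|^2-|u|^2\big)dt:\ \tau\ge0,\ x(0)=z,\ |u(t)|\le1\Big\}\in[0,\infty].$$
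It is lower semicontinuous, being a supremum of continuous functions, and $S(0)=0$. Unforced solutions obey $|x(t)|\ge e^{-t}|z|$, so $S(z)\ge|z|^2/(2\kappa^2)$. Concatenating inputs shows that, for inputs of amplitude one,
$$S(x(\tau))\le S(x(0))+\int_0^\tau\big(|u|^2-\kappa^{-2}|x|^2\big)dt.\tag{5}$$

Let $k\in\mathcal C^1[0,\infty)$ be strictly increasing and unbounded, with $k(0)=k'(0)=0$. Put
$$W(x)=\min_z\{S(z)+k(|x-z|)\}.$$
The minimum is attained, and
$$\min\{|x|^2/(8\kappa^2),\,k(|x|/2)\}\le W(x)\le k(|x|).$$
Minimizers satisfy $|x-z|\le|x|$. Hence $W$ is locally Lipschitz, vanishes at zero, and has bounded sublevel sets.

For a minimizer $z$ at $x$, write $d=|x-z|$, $q=k'(d)$ and $p=q(x-z)/d$, with $p=0$ if $d=0$. The function $S(z)+k(|\cdot-z|)$ touches $W$ from above at $x$. Thus $D^+W(x)\le p^\top(f(x)+u)$, and $p=\nabla W(x)$ wherever $W$ is differentiable.

Move $z$ along the trajectory of a constant input with $|u|\le1$. Minimality of $z$ and (5), taken to first order in time, give
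$$p^\top(f(z)+u)\le|u|^2-|z|^2/\kappa^2.$$
Optimizing over $u$ and using $|f(x)-f(z)|\le d$ yields
$$p^\top f(x)\le-\psi(q)+dq-\frac{|z|^2}{\kappa^2},\qquad \psi(q)=\begin{cases}q^2/4,&q\le2,\\ q-1,&q\ge2.\end{cases}\tag{6}$$

**Part (a).** For a number $N\ge1$ to be chosen, take
$$k(d)=64d^2+256N\max\{d-\tfrac1{16},0\}^2.$$
On $\{W\le N\}$ we have $d\le1/8$ and $128d\le q\le48N$. Also, $\psi(q)\ge3q^2/16$ for $q\le4$, and $\psi(q)\ge3q/4$ for $q\ge4$. Since $|z|^2\ge|x|^2/2-d^2$ and $\kappa\ge1$, (6) gives
$$p^\top f(x)+\frac{|x|^2}{2\kappa^2}\le-\psi(q)+dq+d^2\le\begin{cases}-q^2/8,&q\le4,\\-3q/5,&q>4.\end{cases}\tag{7}$$
Both alternatives are at most $-q^2/(80N)$. So $V=\kappa^2W$ satisfies (2) on $\{W<N\}$ with $g=\kappa\sqrt{40N}$.

It remains to find a barrier level below $N$. Let $Z$ be the set of $x$ with $|x|<3\theta\kappa$ that have a minimizer with $q<9\theta$. We claim that
$$D^+W\le-\theta^2\quad\text{on }\{W\le N\}\setminus Z,\quad\text{for }|u|\le\theta.\tag{8}$$
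If $q>4$, (7) gives $D^+W\le-q/10\le-\theta^2$. Otherwise it gives $D^+W\le\theta q-q^2/8-|x|^2/(2\kappa^2)$. This is at most $-\theta^2$ when $q\ge9\theta$ or $|x|\ge3\theta\kappa$, which proves (8).

Let $x,\tilde x\in Z$ satisfy $|x-\tilde x|\le1/40$. The point $x$ has a minimizer $z$ with $d<9\theta/128$, so $|\tilde x-z|<1/16$. Therefore $W(\tilde x)\le W(x)+64|\tilde x-z|^2$. By symmetry,
$$|W(x)-W(\tilde x)|\le\min\big\{\tfrac14,\;64(|x-\tilde x|+\theta)^2\big\}.\tag{9}$$
This estimate does not depend on $N$.

Choose $N=(1+480\theta\kappa)^n$. The ball of radius $3\theta\kappa$ is covered by at most $N$ balls of radius $1/80$. By (9), $W(Z)$ lies in finitely many intervals of total length at most $N/4$. Hence some nondegenerate closed subinterval of $(0,N)$ misses $W(Z)$. Inequality (8) holds on the corresponding shell, which makes the open sublevel set at its upper end invariant. This proves (a).

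**Part (b).** Put $\eta=2\theta\kappa$ and $\alpha=1-3\eta\ge3/4$, and take $k(d)=d^2/\eta$. On $\{W\le\eta\}$ we have $q=2d/\eta\le2$. Using $|z|^2\ge(1-\eta)|x|^2-d^2/\eta$ in (6) gives
$$p^\top f(x)\le-\alpha\big(q^2/4+|x|^2/\kappa^2\big).$$
Thus $V=\kappa^2W/(2\alpha)$ satisfies (2) with $g=\kappa/\alpha$. On the shell $\eta/2\le W\le\eta$, we have $|x|^2\ge\eta W\ge2\theta^2\kappa^2$. There $D^+W\le(1/\alpha-2\alpha)\theta^2\le-\theta^2/6$, which proves (b).

**Part (c).** Let $\ell=\log(1/\theta)$. By (a), we may assume $\ell\ge8$. Put $m=\lfloor\ell^{1/3}\rfloor$ and $J=\lfloor\ell/\log m\rfloor$, so that $m^{-J}\ge\theta$. Use the kernel from (a), with $N$ again free, and cover $Z$ by at most $C(1+\theta\kappa)^2$ squares of side $1/60$.

Process each square for $J$ generations as follows. Divide a square of side $w$ into $m^2$ equal subsquares.

- If all of them meet $Z$, stop. Any two points of $Z$ in the square are joined within $Z$ by at most $2m$ steps of length at most $3w/m$. By (9), their values differ by at most $Cw^2/m$.
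- Otherwise, continue with those subsquares that meet $Z$.

The stopped squares have disjoint interiors, so they contribute intervals of total length at most $C/m$ to a cover of $W(Z)$. Each square left after $J$ generations contributes at most $C$ times its area, again by (9). These squares have total area at most
$$(1-m^{-2})^J\le Ce^{-m/\log m}\le C/m.$$
Thus $W(Z)$ lies in finitely many intervals of total length at most $C(1+\theta\kappa)^2/m$. Take $N$ to be this bound plus one, and conclude as in (a). ∎

Note that the factor $(\theta\kappa)^n$ counts the unit cells in which a small input can raise the storage. To match it, each cell must be passable with tiny amplitude and yet demand energy of order one. We construct such a cell next.

### 4.2. A gate that needs little amplitude but much energy

Let $n\ge2$. Set $\epsilon=0$ if $n\ge3$, and fix any $\epsilon\in(0,1)$ if $n=2$. Let $Q=\{|x|\le4\}$. Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$.

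For an integer $N\ge2$, define $\lambda$ by $N\lambda^{2-\epsilon}=1$. Then $N\lambda>1$, while $N\lambda^n\to0$ as $N\to\infty$. Fix $N$ so large that $\lambda\le1/4$ and the interior $Q^\circ$ contains $N$ disjoint balls $Q_i=b_i+\lambda Q$.

Put $\mu=1/(10N)$. Choose a smooth function $m\ge1$ on $\mathbb R$ that equals $\lambda/\mu$ on $[1,2]$ and $1$ outside $(0,3)$. Define
$$K=\frac{\int_{\mathbb R}(m-1)}{N\lambda-1},\qquad a(r)=r^\epsilon-Kr,\qquad\phi_r(\xi)=r\xi+a(r)\beta(\xi).$$
Fix $r_0\in(0,1]$ such that $a(r)\ge r^\epsilon/2$ on $(0,r_0]$. The *standard pair* is
$$F_r^0(x)=(-\phi_r'(x_1),-x'),\qquad U_r^0(x)=\phi_r(x_1).$$

**Lemma 3.** For every $r\in(0,r_0]$, there are a smooth field $F_r$ and a smooth function $U_r$ on $\mathbb R^n$ with the following properties. The constants do not depend on $r$.

(i) $(F_r,U_r)=(F_r^0,U_r^0)$ outside a compact subset of $Q^\circ$.

(ii) $|DF_r|\le C$, $\ |\nabla U_r|\ge cr$, and $\nabla U_r^\top F_r\le-c|\nabla U_r|^2$.

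(iii) The orbit of $F_r$ from $4e_1$ reaches $-4e_1$ within $Q$, and $|F_r|\le Cr$ along it.

(iv) This passage takes time at least $cr^{\epsilon-2}$. □

*Proof.* Property (iv) follows from the others. Along the orbit, $U_r$ drops by $8r+a(r)\ge r^\epsilon/2$. By (ii), $|\nabla U_r|\le C|F_r|$, so it drops at a rate of at most $Cr^2$.

For $r\in(\lambda r_0,r_0]$, the standard pair satisfies (i)–(iii). For $r\le\lambda r_0$, we build the pair from the one with parameter $r/\lambda$.

**Splitting the step.** Put $\xi_i=1+(i-\frac12)/N$ and
$$\tilde\phi(\xi)=r\int_0^\xi m+\lambda^2a(r/\lambda)\sum_{i=1}^N\beta\Big(\frac{\xi-\xi_i}{\mu}\Big).$$
The definitions of $K$ and $\lambda$ give
$$r\int_{\mathbb R}(m-1)+N\lambda^2a(r/\lambda)=a(r).$$
Hence $\tilde\phi=\phi_r$ outside $[-1,3]$. The difference $\phi_r-\tilde\phi$ equals $a(r)\beta$ on $(-\infty,0]$ and is nonincreasing on $[0,\infty)$. It therefore takes values in $[0,1]$.

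With $\chi=\beta(|x'|-2)$, and with $\phi_r,\tilde\phi,m$ evaluated at $x_1$, set
$$\tilde U=\chi\phi_r+(1-\chi)\tilde\phi,\qquad\tilde F=\big(-\chi\phi_r'-(1-\chi)\tilde\phi'/m^2,\;-x'\big).$$
This pair is standard outside $[-1,3]\times\{|x'|\le2\}\subset Q^\circ$. It satisfies $\partial_1\tilde U\ge r$, and $\tilde F$ is bounded in $\mathcal C^1(Q)$ uniformly in $r$.

The transverse gradient $\nabla_{x'}\tilde U$ is bounded, is a nonnegative multiple of $x'$, and vanishes for $|x'|\le1$. Consequently,
$$-\nabla\tilde U^\top\tilde F\ge\frac{(\partial_1\tilde U)^2}{\max m^2}+|\nabla_{x'}\tilde U|\ge c|\nabla\tilde U|^2.$$

Let $A_i(x)=((x_1-\xi_i)/\mu,\;x'/\lambda)$. The ellipsoids $E_i=A_i^{-1}(Q)$ are disjoint and lie in $[1,2]\times\{|x'|\le1\}$. On $E_i$, substitution shows that
$$\tilde U=\text{const}+\lambda^2\,U^0_{r/\lambda}\circ A_i,\qquad DA_i\,\tilde F=F^0_{r/\lambda}\circ A_i.\tag{10}$$
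The $x_1$-axis is an orbit of $\tilde F$. Outside the $E_i$, its speed is $r/m\le r$.

**Inserting smaller gates.** Lemma 2 gives a diffeomorphism $\Psi$, compactly supported in $Q^\circ$, with $\Psi=b_i+\lambda A_i$ on $E_i$. It does not depend on $r$. Consider
$$F=(D\Psi\,\tilde F)\circ\Psi^{-1},\qquad U=\tilde U\circ\Psi^{-1}.$$
This pair satisfies (i) and (ii), and its orbit from $4e_1$ has speed at most $Cr$ outside the $Q_i$. Fix constants in (ii) and (iii) that work for these estimates and for the standard pairs with $r\in(\lambda r_0,r_0]$.

By (10), on $Q_i$ the pair equals
$$\Big(\lambda F^0_{r/\lambda}\big(\tfrac{x-b_i}\lambda\big),\ \ \text{const}+\lambda^2U^0_{r/\lambda}\big(\tfrac{x-b_i}\lambda\big)\Big).$$
Replace $(F^0_{r/\lambda},U^0_{r/\lambda})$ here by $(F_{r/\lambda},U_{r/\lambda})$, and call the result $(F_r,U_r)$. It is smooth by (i). By (iii), its orbit still crosses each $Q_i$ from $b_i+4\lambda e_1$ to $b_i-4\lambda e_1$.

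The rescaling preserves $DF$ and multiplies both $F$ and $\nabla U$ by $\lambda$. It therefore turns (ii) and (iii) for $r/\lambda$ into (ii) and (iii) for $r$, with the same constants. Induction completes the proof. ∎

### 4.3. Systems on which every certificate is loose

The example is a long ribbon with two lanes. The lower lane drifts toward the origin through many gates, and the upper lane drifts the other way. Near the origin, a strong downward flow separates the lanes. Small inputs can reach the start of the upper lane by working backward through all the gates. A large input can jump there directly, using bounded energy.

**Theorem 2.** Let $n\ge2$, with $\epsilon$ as in Section 4.2. For every $\kappa\ge1$ and $0<\theta\le1$, there is a smooth $f\in\mathcal F_n(\kappa)$, with $Df(0)$ Hurwitz, that has the following properties.

(a) A compact neighborhood $\mathcal X$ of the origin is invariant for inputs of amplitude one. On it, a smooth $V\ge0$ with $V(0)=0$ satisfies
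$$\nabla V^\top(f+u)\le\tfrac12\big(\kappa^2|u|^2-|x|^2\big)\quad\text{for all }|u|\le1.\tag{11}$$

(b) System (3) has a periodic trajectory, driven by a bounded input, that avoids the origin. Each of its points is reachable from the origin with amplitude $\theta$. Over a period $\tau$,
$$\|y_\tau\|\ge g_*\|u_\tau\|,\qquad g_*=c\,\kappa\big(1+\theta^{\epsilon/2}(\theta\kappa)^{n/2}\big).$$

In particular, $\Gamma(\theta)\ge g_*$. □

*Proof.* The last claim follows from (b) and Lemma 1, because the set $\mathcal A$ of any certificate with amplitude $\theta$ contains the periodic orbit. To prove (a) and (b), let $r\in(0,r_0]$ and let $s\ge2$ be an integer. No constant below depends on $r$ or $s$.

**Step 1: a straight ribbon.** Put
$$X=10s^n+10,\qquad D=[-3,X+4]\times[-10,10]^{n-1}.$$
Fix a smooth, odd, nondecreasing $\sigma$ with $\sigma=1$ on $[1,\infty)$ and $\sigma(\xi)\ge\xi$ on $[0,1]$. Define the lane potentials by
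$$\phi_-(\xi)=r\int_0^\xi\sigma+a(r)\sum_{j=1}^{s^n}\beta(\xi-10j),$$
$$\phi_+'(\xi)=r\sigma(\xi-X+1),\qquad\phi_+(X)=\phi_-(X).$$
We have $\phi_+'\le\phi_-'$, with equality on $[X,\infty)$. Hence $\phi_+\ge\phi_-\ge0$, and $\phi_+=\phi_-$ on $[X,\infty)$.

Fix a smooth $\nu:\mathbb R^2\to[0,1]$ with bounded gradient that equals one on
$$\big((-\infty,2]\times\{8\}\big)\cup\big(\{2\}\times[0,8]\big)$$
and vanishes at distance one or more from this set. Let
$$\zeta=1-\nu(x_1-X,x_2)\big(1-r\beta(x_1-X+2)\big),$$
$$\omega=2\beta(x_1-X-4)-2\beta(-x_1-3).$$
Then $\zeta\ge0$ everywhere, $\zeta\ge r$ for $x_1\ge X-2$, and $\zeta=1$ when $x_1\le X$ and $x_2\le7$.

With $\chi=\beta(x_2-6)$, define
$$U=(1-\chi)\phi_-(x_1)+\chi\phi_+(x_1)+r\int_0^{x_2}\beta(\xi-5)\,d\xi,$$
$$F=(-\partial_1U-\omega,\;-\zeta x_2,\;-x'').$$
On each ball $B_j=10je_1+Q$, $1\le j\le s^n$, this is a translate of the standard pair, up to a constant in $U$. Replace it there by the corresponding translate of the gate from Lemma 3.

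The resulting $F$ and $DF$ are bounded by $C$ on
$$\hat D=(-4,X+5)\times(-11,11)^{n-1}.$$
Also, $F(0)=0$ and $DF(0)=\operatorname{diag}(-r\sigma'(0),-1,\dots,-1)$. We have $U(0)=0$, and $U\ge0$ because $U$ has no critical point in a gate. On each face of $D$, the outward component of $F$ is at most $-2$. Thus $D$ is invariant for $\dot x=F(x)+w$ with $|w|\le1$.

**Step 2: dissipation for $|w|\le1$.** Inside a gate, Lemma 3(ii) and Young's inequality give $\dot U\le C|w|^2-cr^2$. Outside the gates,
$$\dot U=\partial_1U\,(w_1-\partial_1U-\omega)+(\phi_+-\phi_-)\chi'\,(w_2-\zeta x_2)+r\beta(x_2-5)(w_2-\zeta x_2).$$
Since $\omega\,\partial_1U\ge0$, the first term is at most $\frac12|w|^2-\frac12(\partial_1U)^2$. The second term vanishes unless $x_1<X$ and $5\le x_2\le6$. There $\zeta x_2\ge5$, so it is nonpositive. Three cases cover the remaining terms.

- If $x_1\le X$ and $x_2\le5$, the third term is nonpositive and $|\partial_1U|\ge r\min\{1,|x_1|\}$.
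- If $x_1\le X$ and $5\le x_2\le6$, the third term is at most $-4r$.
- Otherwise, either $|\partial_1U|=r$, or $X-2\le x_1\le X$ and $x_2\ge6$, where $\zeta x_2\ge6r$. In both situations,
$$\dot U\le\tfrac12|w|^2+r|w|-\tfrac12r^2\le\tfrac32|w|^2-\tfrac14r^2.$$

Let $D_0=\{x\in D:|x_1|\le1,\ x_2\le5\}$. We have shown that $\dot U\le C|w|^2-cr^2x_1^2$ on $D_0$, and $\dot U\le C|w|^2-cr^2$ on $D\setminus D_0$.

The derivative of $|x'|^2$ is at most $|w|^2-|x'|^2$ on $D_0$ and at most $C$ on $D$. For a small constant $\delta>0$, the function $\hat U=U+\delta r^2|x'|^2$ therefore satisfies
$$\frac{d}{dt}\hat U\le C|w|^2-cr^2\min\{1,|x|^2\}\quad\text{on }D.\tag{12}$$

**Step 3: the loop.** In the plane $x''=0$, let
$$P_1=(2,0),\quad P_2=(X+2,0),\quad P_3=(X+2,8),\quad P_4=(2,8).$$
By Lemma 3, the unforced orbit from $P_2$ passes through every gate and reaches $P_1$, with $|F|\le Cr$ throughout. Close this arc into a loop with the segments $P_1P_4$, $P_4P_3$ and $P_3P_2$.

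The whole loop is reachable from the origin with $|w|\le Cr$. Indeed, $|F|\le Cr$ on the segment from $0$ to $P_1$ and on the arc. The same holds on $P_2P_3$ and $P_3P_4$, where $\zeta\le r$. Follow these four paths in turn at speed $r$. Then descend from $P_4$ to $P_1$ with velocity $-(\zeta x_2+r)e_2$, which needs only $|w|\le2r$.

The periodic trajectory runs around the loop in the opposite direction. Use $w=0$ on the arc from $P_2$ to $P_1$. Also use $w=0$ from $P_4$ to $(X-3,8)$, where $F=re_1$. Traverse the rest, whose length is $21$, at unit speed. Over one period,
$$\int|w|^2dt\le C,\tag{13}$$
while the state spends time at least $cr^{\epsilon-2}$ in each of the $s^n$ gates.

**Step 4: folding.** Take a serpentine path with unit steps that visits each point of $\{1,\dots,s\}^n$ once. Round its right angles using congruent copies of one small smooth planar arc. The resulting curve has an embedded normal tube whose radius does not depend on $s$.

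Dilate the curve by a sufficiently large constant and translate it. Arclength and a parallel orthonormal normal frame then give a smooth embedding $\Theta:\hat D\to\mathbb R^n$ with
$$\Theta(0)=0,\qquad|D\Theta|+|(D\Theta)^{-1}|+|D^2\Theta|\le C,\qquad|\Theta|\le Cs.$$
In particular, $|\Theta(x)|\le Cs\min\{1,|x|\}$.

Multiply $F$ by a smooth cutoff with gradient at most $C$ that equals one on $D$ and has compact support in $\hat D$. Push the result forward by $\Theta$ and extend it by zero. This gives a smooth, globally $C$-Lipschitz field $f$.

On $\mathcal X=\Theta(D)$, inputs correspond through $u=D\Theta\,w$. So $\mathcal X$ is invariant for $|u|\le c$. By (12), a multiple of $\hat U\circ\Theta^{-1}$ satisfies (11) for these inputs, with $Cs/r$ in place of $\kappa$.

The sets $\Theta(B_j)$ are disjoint, with volume at least $c$ and diameter at most $C$. Comparing volumes shows that at least half of them lie outside a ball of radius $cs$ about the origin, provided $s$ is at least a constant $s_0\ge2$. By Step 3, the folded periodic trajectory then satisfies
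$$\|y_\tau\|^2\ge c\,s^{n+2}r^{\epsilon-2},\qquad\|u_\tau\|^2\le C.\tag{14}$$

**Step 5: parameters.** Normalize by (4), which changes only constants. For some constant $C_*\ge1/r_0$, property (a) now holds whenever $\kappa\ge C_*s/r$, and the loop is reachable with amplitude $C_*r$. Choose
$$r=\theta/C_*,\qquad s=\lfloor\theta\kappa/C_*^2\rfloor.$$

Suppose first that $s\ge s_0$ and $\theta^{\epsilon/2}(\theta\kappa)^{n/2}\ge1$. Then (a) holds, and integrating (11) gives $f\in\mathcal F_n(\kappa)$. Inequality (14) gives (b).

Otherwise, $\theta^{\epsilon/2}(\theta\kappa)^{n/2}\le C$. In that case take $f=-x/\kappa$, $\mathcal X=\{|x|\le2\kappa\}$, $V=\kappa|x|^2/2$, and the constant trajectory $x=\theta\kappa e_1/2$. ∎

Note that $\gamma(\theta)\le\gamma(1)\le\kappa$. Theorem 2 therefore also bounds $\Gamma(\theta)/\gamma(\theta)$ from below, with both quantities taken at the same amplitude.

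### 4.4. The worst-case loss

The two theorems combine to answer the problem of Section 3.

**Theorem 3.** Let $\kappa\ge1$ and $0<\theta\le1/2$. For $n\ge3$,
$$c\,(1+\theta\kappa)^{n/2}\le\Phi_n(\kappa,\theta)\le C\,(1+\theta\kappa)^{n/2}.$$
For $n=2$ and each $\epsilon\in(0,1)$,
$$c\,\big(1+\theta^{\epsilon/2}\,\theta\kappa\big)\le\Phi_2(\kappa,\theta)\le C\Big(1+\frac{\theta\kappa}{(\log\frac1\theta)^{1/6}}\Big).$$
Finally, $\Phi_1(\kappa,\theta)=1$. □

*Proof.* Theorems 1 and 2 cover $n\ge2$. For $n=1$, let $\mathcal A$ be the component of $\{|f|<3/4\}$ containing zero. Every $x\in\mathcal A$ can be reached and held with amplitude one, so $|x|\le\kappa|f(x)|$ there. In particular, $\mathcal A$ is bounded and contains no other zero of $f$.

If $xf(x)>0$ on one side of zero, an input of arbitrarily small energy would release a fixed output energy. Hence $xf(x)<0$ on $\mathcal A\setminus\{0\}$, and $\mathcal A$ is invariant for amplitude $1/2$. The function $V=-\kappa^2\int_0^xf\ge0$ satisfies (2) with $g=\kappa$. The system $f=-x/\kappa$ shows that equality occurs. ∎

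## 5. Consequences for Existing Algorithms

Theorem 2 involves no triangulation, error bound or optimization scheme, so improving these cannot remove its loss. Part (b) also applies directly to the local gain of [5], which is defined over all inputs that keep the state in a set. On any set that contains the origin and is invariant for amplitude $\theta$, that gain is at least $g_*$.

The method of [3] assumes $G(0)=0$ and returns a set containing a prescribed neighborhood $\mathcal A_1$ of the origin. The lower bound persists in that setting.

**Corollary 1.** Take $f,\mathcal X,V$ from Theorem 2 and any neighborhood $\mathcal A_1\subset\mathcal X$ of the origin. There is a smooth $G$ with $G(0)=0$ such that (1), with $h(x)=x$, satisfies
$$\|y_\tau\|\le\kappa\|u_\tau\|+\sqrt{2V(x(0))}$$
for all $x(0)\in\mathcal X$ and all inputs of amplitude one. Yet every separated certificate with amplitude $\theta$ and $\mathcal A\supset\mathcal A_1^\circ$ has bound at least $g_*$. □

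*Proof.* Choose a closed ball $B\subset\mathcal A_1^\circ$ about the origin that misses the periodic orbit. Let $G=\rho I$, where $\rho:\mathbb R^n\to[0,1]$ is smooth, vanishes at zero, and equals one outside $B$. Since $|\rho u|\le|u|$, Theorem 2(a) gives the gain bound.

Each steering trajectory in Theorem 2(b), restarted at its last time in $B$, is a trajectory of the new system. Hence $\mathcal A$ contains the periodic orbit, and Lemma 1 applies. ∎

For system (3), there are two ways to avoid the loss. The first is to give up amplitude. When $n\ge3$ and $\theta\le1/2$, Theorem 3 shows that the worst-case loss stays bounded exactly when $\theta\kappa$ does. By Theorem 1(b), it tends to one as $\theta\kappa\to0$, uniformly in the dimension.

The second is to return to the dissipation inequality [6] and replace the quadratic term of (2) by
$$\max_{|u|\le\hat u}\Big\{\nabla V^\top Gu-\frac{g^2}2|u|^2\Big\}.$$
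For fixed $\hat u$, this expression is still convex in $(V,g^2)$. By Theorem 2(a), the modified inequality has a smooth solution with $g=\kappa$ and $\hat u=1$ on all our examples.

## 6. Example

The same distinction is visible in the pendulum of [3], although that system is not of the form (3):
$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-x_2+x_2u,\qquad y=x_2.$$
The bound reported there is $3.85$ at amplitude $0.36$.

The energy $E=\frac12x_2^2+1-\cos x_1$ satisfies $\dot E=-(1-u)y^2$. For any amplitude $\hat u<1$, its sublevel sets are invariant and
$$\|y_\tau\|^2\le\frac{E(x(0))}{1-\hat u}.$$
With the bias term that [3] allows, the small-signal gain is therefore zero.

The excluded input $u\equiv1$ makes the small level curves of $E$ periodic orbits. By Lemma 1, the bounds of separated certificates on any fixed set stay away from zero. Here the loss does vanish as the set shrinks, since $V=E$ satisfies (2) wherever $|x_2|\le g$. For the systems of Theorem 2, no choice of set removes it.

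## 7. Conclusion

For Lipschitz systems with additive inputs and full-state output, separating the storage and barrier functions costs a worst-case factor of order $(1+\theta\kappa)^{n/2}$ when $n\ge3$ and $\theta\le1/2$. The state dimension thus limits the accuracy of the approach even with unlimited computation.

The exact dependence on $\theta$ in the plane remains open. We also give no upper bound for $\theta>1/2$ or for inputs confined to a subspace. The certificates of Theorem 1 are locally Lipschitz, and we do not claim that a particular CPA program attains their bounds.
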